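# Almost All Single-Component Domineering Positions Explode into Small Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uiterwijk and Barton computed the values of all single-component Domineering positions up to 15 squares, and used explosive squares to write specially built larger positions as sums. We ask how far explosive squares break up a *typical* single-component position of $n$ squares, all such positions being counted equally. Our answers hold for large $n$.

First, we prove the Fragmentation Theorem. In all but a vanishing share of the positions, deleting the explosive squares of one locally recognizable type preserves the value and leaves only fragments of at most $(\log n)^{O(\log\log n)}$ squares.

Second, we deduce that it almost never matters who starts. The share of positions won by the first player is at most $n^{-1/2+o(1)}$. Vertical and Horizontal each win a share tending to $1/2$, whoever moves first.

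Third, we show that the share of positions equal to a number plus an infinitesimal tends to 0, but not exponentially fast. The positions of value 0 alone have the same exponential growth rate as all positions.

## 1. Introduction

In Domineering two players take turns covering two adjacent free squares of a board. Vertical (Left) uses vertical dominoes, Horizontal (Right) uses horizontal ones, and a player without a move loses. Combinatorial Game Theory (CGT) assigns a value to each position, and the value of a disconnected position is the sum of the values of its components [3, 10].

A connected position can be a sum too. Conway [3] observed that certain *explosive* squares allow a position to be split without changing its value. Uiterwijk and Barton [12] extended this in their Bridge Destroying Theorem. They also tabulated the values of all single-component positions up to size 15. In their Table 1 the share of numbers falls from 19% at size 10 to 8% at size 15.

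These two parts of their work suggest a question. Is decomposition at explosive squares a feature of hand-made examples, or does it apply to a typical database entry? We show that almost every entry of size $n$ falls apart completely, into pieces smaller than any fixed power of $n$. As in the databases, positions may have holes and need not be reachable from a rectangular board.

Section 2 collects the background. Section 3 proves the Fragmentation Theorem (Theorem 1). Section 4 treats the frequencies of values and outcomes (Theorems 2–4), and Section 5 lists what remains open.

## 2. Background

We review earlier work (Subsection 2.1) and fix notation (Subsection 2.2). We then describe our explosive squares (Subsection 2.3) and the counting results we need (Subsection 2.4).

### *2.1. Related Research*

The bridge theorems of [3, 12] were extended to networks with cycles by Uiterwijk [11]. Wolfe [13] analyzed path-shaped positions. These works concern particular families of positions. Huntemann and McKay [4] counted the positions on a given board, without regard to value. Basu *et al.* [1] studied the outcome of a different game on random boards.

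Berlekamp's conjecture that Domineering temperatures are at most 2 has been refuted by Mazur, and no constant upper bound is known; see [5]. We therefore cannot assume that the first move is worth a bounded amount.

The closest combinatorial result is Madras's pattern theorem [9]. It implies that a typical position contains linearly many explosive squares. It does not say where they are: they might all cut off small twigs, or all be bypassed by cycles. The work in Section 3 lies in excluding this. We borrow the methods of counting local modifications and of exchanging two patterns from Kesten [6] and Madras [9]. Counting polyominoes by splitting them in two is also a known device; see [2]. We know of no earlier result on the fragment sizes, values or outcomes of typical large Domineering positions.

### *2.2. Notation and Small Values*

Squares are points of $\mathbb Z^2$, and distances are Euclidean unless stated otherwise. Two squares are *neighbors* if their distance is 1. A *position* is a finite set of squares, and a *polyomino* is a connected position. Transposing a position negates its value. A position of at most $m$ squares has value between $-m/2$ and $m/2$.

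We use two facts about cooling [3, 10]. It is additive, and cooling a number plus an infinitesimal by a positive amount gives that number.

A path-shaped position is described by the word of its vertical (V) and horizontal (H) steps. A move erases a letter of the mover together with the adjacent letters. Reversing a word preserves its value, and exchanging V and H negates it. Each entry of Table 1 follows directly from shorter entries.

| Word | Value | Word | Value |
|---|---|---|---|
| V, VV | $1$ | HVVVVH | $1$ |
| VH | $*$ | VVHVH | $\{1\mid 0\}$ |
| VVH | $1/2$ | HVVHV | $\{1/2\mid *\}$ |
| VHV | $\{1\mid 0\}$ | VVHVHV | $\{2\mid 1/2\}$ |
| VHVH | $\pm1$ | VHVVHV | $\{1*\mid\{1\mid 0\}\}$ |
| VVHV, VVVH | $1*$ | VVHVHVV | $\{2\mid 3/2\}$ |
| HVVH, HVVVH | $0$ | HVHVVHV | $\{1*\mid\{0\mid -1\}\}$ |

Table 1: Values of some path-shaped positions.

### *2.3. Fuses*

The following is a local variant of Conway's Bridge Splitting Theorem. It remains valid on cycles.

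**Lemma 1.** *Let $a',a,x$ be consecutive squares of a row, in either direction. Suppose that $a$ is the only neighbor of $a'$ and that $x$ has no vertical neighbor. Then forbidding the domino $\{a,x\}$ does not change the value. This also holds if some dominoes other than $\{a',a\}$ are already forbidden.*

*Proof.* Let $G$ and $G'$ be the games before and after. Only Right loses moves, so $G\le G'$. Playing second in $G-G'$, Left copies each move in the other component. This fails only if Right covers $\{a,x\}$ in $G$, and then Left covers $\{a',a\}$ in $-G'$. Apart from an isolated square, the result is $(Q\setminus\{x\})-Q$ for some $Q$. This is $\ge0$, because deleting $x$ takes moves from Right only. □

A *fuse* is the middle square $x$ of five consecutive squares $a',a,x,b,b'$ of a row, where $a'$ and $b'$ have one neighbor each and $x$ has no vertical neighbor. None of $a',a,b,b'$ is a fuse, so by Lemma 1 we may forbid all dominoes covering fuses. The components left after deleting all fuses are the *fragments* of the position. Thus **every position equals the sum of its fragments**.

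### *2.4. Counting Polyominoes*

Let $A_n$ be the number of polyominoes of size $n$ up to translation. A *share* is a proportion of these. The databases of [12] also identify mirror images. This changes counts by a factor of at most 4 and affects none of our theorems. We use four published results.

**(P1)** $A_\ell A_m\le A_{\ell+m}$. Hence $A_n$ is nondecreasing and $A_n\le\lambda^n$, where $\lambda=\lim A_n^{1/n}<\infty$ is Klarner's constant [7].

**(P2)** $A_{n+1}/A_n\to\lambda$ [9, Theorem 2.2]. Hence $A_{n+1}\le\Lambda A_n$ for a constant $\Lambda$.

**(P3)** A *pattern* prescribes finitely many squares as present or absent. If a pattern occurs in arbitrarily large polyominoes, then for some $\varepsilon>0$ it occurs at least $\varepsilon n$ times in all but an exponentially small share of those of size $n$ [9, Theorem 2.1].

**(P4)** $A_n\ge\lambda^n e^{-O(\log^2n)}$ [2, Theorem 1].

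## 3. Fragments in Domineering

We first show that two connected parts of a typical polyomino come close in few places (Subsection 3.1). We then describe an operation that replaces an ordinary connection by fuses (Subsections 3.2 and 3.3). It shows that a typical fuse-free connection has few unavoidable squares (Subsection 3.4). Together these properties force small fragments (Subsection 3.5).

Throughout, $n$ is sufficiently large, implied constants are absolute, and
$$R=10^9,\qquad B=\lceil\log^2n\rceil,\qquad \rho=B^{11}.$$

### *3.1. Loose Positions*

A position is *$b$-loose* if, for any two disjoint connected subsets $X$ and $Y$, at most $b$ squares of $Y$ lie within distance $2R$ of $X$.

Deleting squares preserves this property. Adding $a\ge1$ squares to a $b$-loose position, where $b\ge1$, gives an $O(a^2b)$-loose one. Indeed, removing the added squares splits $X$ and $Y$ into $O(a)$ connected sets each, and only $O(a)$ squares lie within $2R$ of an added square.

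**Lemma 2.** *The share of polyominoes of size $n$ that are not $B$-loose is $e^{-\Omega(B)}$.*

*Proof.* For each such polyomino fix sets $X,Y$ violating the definition. Enlarge them, keeping them connected, until they partition the polyomino. Choose $k=\lfloor B/(15R)^2\rfloor$ squares of $Y$ within $2R$ of $X$ and pairwise more than $7R$ apart.

Near each chosen square fix a lattice path of fewer than $3R$ squares that starts next to $X$, avoids $X$, and has exactly its last square in $Y$. We take it as part of a shortest lattice path from $X$ to the chosen square, so these $k$ paths are disjoint.

Add any $i$ of the paths to $X$. This gives a polyomino $X'$ that overlaps $Y$ exactly in the ends of these paths. From the pair $(X',Y)$ we can therefore recover the original polyomino and the chosen paths in at most $5^{3Ri}$ ways.

Put $N=n+3Ri$. There are at most $N^2$ choices for the sizes of $X'$ and $Y$, at most $A_N$ for their shapes by (P1), and at most $N^2$ for their relative position. By (P2), the share $p$ in question satisfies
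$$p\binom ki\le N^4(5\Lambda)^{3Ri}.$$
Take $i=\lfloor k/(2(5\Lambda)^{3R})\rfloor=\Theta(B)$. Since $\binom ki\ge(k/i)^i$, we get $p\le N^42^{-i}=e^{-\Omega(B)}$. □

### *3.2. Guarded Fuses and Links*

We need fuses that survive nearby additions. A fuse is *guarded* if it is the center of the pattern in Figure 1. The 25 squares required there form its *guard*. A path is *clean* if it contains no guarded fuse.

```
# # # # # # # # #
? ? . ? . # . ? ?
? . # # x # # . ?
? ? . # . ? . ? ?
# # # # # # # # #
```

Figure 1: A guarded fuse $x$. Squares marked # are present, dots are absent, and question marks are unrestricted.

Guards have two useful properties.

**(G1)** A fuse never belongs to the guard of another fuse. Indeed, each noncentral square of a guard has a vertical neighbor, lies in a horizontal run longer than five, or is off-center in a run of five.

**(G2)** An open disc of radius $R$ containing no square of the position contains no dotted point of a guarded fuse. To see this, let a dotted point $e$ be at distance $d<R$ from the center $p$ of the disc. The point $e$ lies at least 1 inside the rectangle spanned by the guard. So some corner $q$ of the guard has $(q-e)\cdot(p-e)\ge d$ and $|q-e|<9$. Then $|q-p|^2<d^2-2d+81<R^2$, a contradiction.

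Two components touching a large empty disc can be joined through a guarded fuse.

**Lemma 3.** *Let $Z$ be a position without isolated squares. Let $\Delta$ be an open disc of radius $R$ containing no square of $Z$, with squares $g,h$ of different components on its boundary. Then we can add, inside $\Delta$, a guarded fuse and two connected sets $Y_g,Y_h$ with the following properties.*

1. *Both sets are adjacent to the fuse, and they are disjoint and not adjacent to each other.*
2. *The neighbors of $Y_g$ in $Z$ are $g$ and at most one further square. That square is diagonally next to $g$ and has a common neighbor with $g$ in $Z$. The same holds for $h$.*

We call the added squares a *link*.

*Proof.* We first grow a short stub from $g$. If $0<|z|\le10^4$ and $z$ makes an angle of at most $88^\circ$ with the inward normal at $g$, then $g+z\in\Delta$. Up to symmetry there are two cases.

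*The normal is within $41^\circ$ of east.* Near $g$, the cone at $g$ spanned by $(1,1)$ and $(1,-1)$ contains no other square of $Z$. The stub is $g+(1,0),\dots,g+(100,0)$, and it touches only $g$.

*The normal is within $6^\circ$ of northeast.* Now the same holds for the cone spanned by $(2,-1)$ and $(-1,2)$. If $g+(0,-1)\in Z$, start the stub at $g+(1,0)$. Otherwise $g+(-1,0)\in Z$, and we start at $g+(0,1)$. Continue to $g+(1,1)$, and then for 100 squares either north or east. This stub satisfies property 2.

Grow a stub from $h$ likewise. If $|g-h|>1000$, the stubs are far apart. Otherwise the normals differ by less than $1^\circ$, and we can use the same case and orientation for both. Neither of $g,h$ lies in the cone of the other.

In the first case it follows that $g$ and $h$, not being neighbors, lie at least two rows apart. So the stubs do not touch.

In the second case we may assume $g=(0,0)$ and $h=(a,-b)$, where $a=b=1$ or $a,b\ge2$. Continue the stub of $g$ north and that of $h$ east.

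- If $a,b\ge2$, the stubs lie in $\{x\le1,\ y\ge0\}$ and $\{x\ge2,\ y\le-1\}$.
- If $a=b=1$, then $(0,-1)\notin Z$, since $g$ and $h$ are in different components. The stubs then start at $(0,1)$ and $(2,-1)$, and lie in $\{x\le1,\ y\ge1\}$ and $\{x\ge2,\ y\le0\}$.

Again the stubs do not touch.

Both stubs end at least 50 inside $\Delta$. Place a guard at the center of $\Delta$. Extend the stubs by two non-touching paths, staying at least 2 inside $\Delta$, to the outer sides of its two long rows. □

### *3.3. Cutting a Position*

Let $Q$ be a $B^{10}$-loose polyomino. Let $c\in Q$, and suppose some square of $Q$ is farther than $\rho$ from $c$. *Cutting at $c$* consists of three steps.

1. Delete $c$ and every guarded fuse whose guard contains $c$. At most 25 squares are deleted. At most 100 components remain, each with a square within distance 6 of $c$.
2. Discard every component lying entirely within distance $\rho$ of $c$.
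3. While several components remain, join two of them by a link within distance $\rho-R$ of $c$.

**Lemma 4.** *Step 3 can always be carried out. Moreover, for each single deletion step, discard or link the following holds. If two old squares are joined by a clean path afterwards, they were joined by a clean path before. Beyond distance $\rho$ from $c$, the earlier path uses only squares of the later one.*

*Proof.* Let $Z$ be the current position in step 3. Let $Z_1$ be one component and $Z_2$ the union of the others. For a point $p$ of the plane, let $d_i(p)$ be its distance to $Z_i$, and put $f=\min(d_1,d_2)$.

Consider the closed Voronoi cells of the squares of $Z$. Cells of neighbors meet, so the cells of each component form a connected set. Hence the closed sets
$$U_1=\{d_1\le d_2\},\qquad U_2=\{d_2\le d_1\}\cup\{p:|p-c|\le6\}$$
are connected, and they cover the plane. The plane is unicoherent, that is, two closed connected sets covering it have connected intersection [8]. So $E=U_1\cap U_2$ is connected.

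The position $Z$ is $O(B^{10})$-loose and has at most 100 components. Thus only $O(B^{10})$ squares of $Z_2$ lie within $2R$ of $Z_1$. Choose $r\in(6,\rho-2R)$ such that none of them lies within $R$ of the circle of radius $r$ about $c$. Then $f>R$ at all points of $E$ on this circle. Such points exist, because each component has squares inside and outside the circle, so that the circle meets both $\{d_1\le d_2\}$ and $\{d_2\le d_1\}$.

The set $\{p\in E:|p-c|<r,\ f(p)<R\}$ is therefore a proper open subset of $E$. It contains a square of $Z_1$ near $c$, so it is nonempty and has a boundary point $p$ in $E$. This point is not on the circle, so $f(p)=R$. Consequently $|p-c|>6$, and $d_1(p)=d_2(p)=R$. Lemma 3 now applies to the disc about $p$.

For the second claim, note that every surviving guarded fuse stays guarded. In step 1 this follows from (G1), in step 2 from the connectedness of guards, and in step 3 from (G2). This settles steps 1 and 2. A clean path visiting a link stays in $Y_g$ or in $Y_h$ during each visit. The visit can be omitted, or replaced by the common neighbor from Lemma 3. That square has a vertical neighbor, so it is not a fuse. □

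### *3.4. Chains*

A *$t$-chain* in a polyomino consists of squares $u,v$ and a set $S$ of at most $B^3$ squares such that

- some clean path from $u$ to $v$ avoids $S$, and
- at least $t$ squares lie on every such path.

We call the squares lying on every such path *pivotal*.

**Lemma 5.** *There is a constant $C_1$ such that, for $t=B^{C_1}$, at most $2^{-B^4}A_n$ polyominoes of size $n$ are $B$-loose and have a $t$-chain.*

*Proof.* Put $j=B^4$. We cut at $j$ pivotal squares, and show that there are far more ways to do this than to undo it.

*Cutting.* For each polyomino $P$ in question fix a $t$-chain, with $u$ at the origin, and a clean path $\gamma$ from $u$ to $v$ avoiding $S$. Greedily choose
$$t'=\lfloor t/(81\rho^2)\rfloor-B^3-2$$
pivotal squares that are more than $4\rho$ from each other and from $S\cup\{u,v\}$.

Let $I$ be any set of $j$ of these squares, and cut at them one after another. Only $O(j)$ squares are ever added. So all positions that occur are $O(j^2B)$-loose, hence $B^{10}$-loose, and Lemma 4 applies each time. Call the resulting polyomino $P_I$.

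For $J\subseteq I$, let $P_J$ be the position obtained from $P$ by making only the changes belonging to the cuts in $J$. It is $B^{10}$-loose and has $O(j)$ components. The second claim of Lemma 4 was proved using only the position within $2\rho$ of the cut. It therefore holds for these changes, with the cuts taken in any order.

The only squares of $\gamma$ that can be missing from $P_J$ are those of $J$. Indeed, the other squares deleted in step 1 are guarded fuses of $P$. Also, no square of $\gamma$ is discarded in step 2, since both parts of $\gamma\setminus\{c\}$ lead farther than $\rho$ from $c$.

*Finding a cut.* Let $J\ne\emptyset$. We claim that $P_J$, $v$ and $S$ determine a list of $B^{O(1)}$ squares, one of which is within $2\rho$ of a square of $J$.

Let $F$ be the set of squares reachable from $u$ in $P_J$ by clean paths avoiding $S$. Then $v\notin F$. Otherwise we could use Lemma 4 to carry such a path back to the moment just after step 1 of the first cut. This would give a clean path of $P$ from $u$ to $v$ that avoids $S$ and a pivotal square.

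Let $D$ be the component of $v$ in $P_J\setminus F$. Since $F$ is connected, $P_J\setminus D$ has no more components than $P_J$. By looseness, only $O(jB^{10})$ squares of $D$ lie within distance 2 of $P_J\setminus D$. These squares form the list.

Let $y$ be the first square of $\gamma$ in $D$, and let $z$ precede it on $\gamma$.

- If $z\notin P_J$, then $z\in J$, and the square preceding $z$ lies in $P_J\setminus D$.
- If $z\in P_J$, then $z\in F$. As $y\notin F$, the square $y$ is a guarded fuse of $P_J$. It is not one of $P$, so the two positions differ within distance 5 of $y$.

In both cases $y$ is on the list and within $2\rho$ of a square of $J$. This proves the claim.

*Counting.* Starting from $P_I$, we repeatedly find a cut in this way and undo it. For each cut we record

- the place of $y$ on the list and the offset from $y$ to the cut square $c$;
- the $O(1)$ squares deleted in step 1 or added in step 3, relative to $c$;
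- the sizes of the $O(1)$ discarded components and their locations relative to $c$.

There are $B^{O(1)}$ possibilities per cut. We also record $v$ and $S$, for which there are $e^{O(B^3\log n)}\le e^{O(j)}$ possibilities. The record, the polyomino $P_I$ and the shapes of the discarded components together determine $P$ and $I$.

The record fixes the size $n_0$ of $P_I$ and the sizes $n_1,n_2,\dots$ of the discarded components. Their sum is at most $n+O(j)$. Since $P_I$ contains the origin, (P1) and (P2) bound the number of choices for $P_I$ and the shapes by
$$n_0A_{n_0}A_{n_1}A_{n_2}\cdots\le e^{O(j)}A_n.$$
The share $p$ in question thus satisfies $p\binom{t'}j\le B^{C_2j}$, where $C_2$ does not depend on $C_1$. Choose $C_1$ so large that $t'/j\ge2B^{C_2}$. Then $p\le2^{-j}$. □

### *3.5. The Fragmentation Theorem*

The rest of the argument is deterministic.

**Theorem 1** (Fragmentation Theorem for Domineering)**.**
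*There are constants $\alpha,C>0$ such that the following holds for all large $n$. In all but a share $n^{-\alpha\log n}$ of the single-component positions of size $n$, every fragment has at most*
$$m(n)=(\log n)^{C\log\log n}$$
*squares. The value of the position is the sum of the values of these fragments.*

*Proof.* By Lemmas 2 and 5 we may assume that the position is $B$-loose and has no $t$-chain, where $t=B^{C_1}$. Delete its guarded fuses and let $F$ be a remaining component. Every fragment lies in such a component, so it suffices to bound $|F|$.

Let $a,b\in F$ have graph distance $L$ in $F$. For $0\le i\le L$, consider the squares at graph distance at least $i$ from $a$, and let $D_i$ be the component of $b$ among them. These sets are nested. For $i\ge1$ the set $F\setminus D_i$ is connected, since it consists of a ball about $a$ and components attached to that ball.

The *height* of a square is the largest $i$ for which it lies in $D_i$. Thus $a$ has height 0 and $b$ has height $L$. A neighbor of $D_i$ lies in $D_{i-1}$, so the heights of neighbors differ by at most 1.

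A *band of thickness $\ell$* consists of the squares whose heights lie in a given set of $\ell$ consecutive integers of $[0,L]$. A *crossing* is a path within the band from its lowest to its highest height. Any path in $F$ that attains both heights contains a crossing, so every band has one. A *barrier* is a subset of the band meeting all crossings.

Put $\tau=2t(B^3+1)$. We prove by induction on $s$ that
$$\text{every band of thickness }2\tau^s\text{ has a barrier of at most }(2/3)^sB\text{ squares.}\tag{1}$$

For $s=0$ and heights $i-1,i$, take the squares of $D_i$ adjacent to $F\setminus D_i$. There are at most $B$ of them, by looseness.

Now assume (1) for $s$, and put $w=(2/3)^sB$. Divide a band of thickness $2\tau^{s+1}$ into $\tau$ thin bands of thickness $2\tau^s$. Fix in each a barrier of at most $w$ squares. Suppose the thick band has no barrier of at most $2w/3$ squares. By Menger's theorem it has disjoint crossings $\gamma_1,\dots,\gamma_q$ with $q>2w/3$. Each meets every fixed barrier, so $q\le w\le B$.

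Extend the crossings to a partition of $F$ into connected sets $V_1,\dots,V_q$. Let $S$ be the set of squares having a neighbor in a different part. By looseness, $|S|\le q^2B\le B^3$. Hence some $2t$ consecutive thin bands are free of $S$.

The barrier of each of these bands meets all $q$ parts and has at most $w$ squares. So it meets at least $2q-w>q/2$ parts in exactly one square. By averaging, some part $V_i$ meets at least $t$ of these barriers in exactly one square.

Let $u,v$ be the ends of a subpath of $\gamma_i$ crossing the union of the $2t$ bands. This subpath is clean and avoids $S$. Every clean path from $u$ to $v$ avoiding $S$ stays in $V_i$ and meets all $2t$ barriers. It therefore passes through the $t$ single squares. This is a $t$-chain, a contradiction, and (1) follows.

For $s=\lfloor\log_{3/2}B\rfloor+1$ the barrier in (1) would be empty. So no band of that thickness exists, and $L<2\tau^s$. As $a$ and $b$ were arbitrary,
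$$|F|\le(4\tau^s)^2=B^{O(\log B)}=(\log n)^{O(\log\log n)}.\qquad\square$$

## 4. Values and Outcomes in Domineering

We now return to the database statistics. A local exchange (Subsection 4.1) shows that simple values and first-player wins are rare (Subsections 4.2 and 4.3). We then give a lower bound for individual values (Subsection 4.4).

### *4.1. Capsules*

Let $W$ be the value of the word VVHVHVVHV. By Table 1, its Left options, in order along the word, are
$$\{1*\mid\{0\mid-1\}\},\quad\{1*\mid\{1\mid0\}\},\quad2*,\quad1,\quad\{2\mid1\},\quad\{2\mid\tfrac32\}.$$
Its Right options are $\{\frac32\mid1*\}$, $\{\frac32\mid\frac12\}$ and $\{2\mid\frac12\}$. Removing dominated options gives
$$W=\{2*\mid\{\tfrac32\mid\tfrac12\}\}.$$
Cooling $W$ by $1/2$ gives $\{\frac32\mid\frac32*\}=\frac32+{\uparrow}$. Put $\delta=5-W$. Then $\delta\ge1$. By additivity of cooling, no nonzero multiple of $\delta$ is a number plus an infinitesimal.

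A *capsule* is an occurrence of either pattern in Figure 2.

```
################      ################
#..............#      #..............#
#..............#      #.......ooo....#
#..............#      #......oo......#
#..............#      #....ooo.......#
#.##oooooooooo.#      #.##oo.........#
#..#...........#      #..#...........#
################      ################
```

Figure 2: The two capsules. Dots are absent, and the ten squares marked o form the load.

By Lemma 1 the load splits off as a summand. The straight load has value $-5$. The staircase load, with word HVHHVHVHH, has value $-W$. Replacing the first by the second thus preserves size and connectedness and adds $\delta$ to the value.

No cycle of a position passes through the interior of a capsule. So the frame of one capsule avoids the interior of any other, and the interiors are disjoint. Exchanging a load therefore neither destroys nor creates other capsules.

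Group the polyominoes of size $n$ into classes under exchange of loads. A class with $k$ capsules has $2^k$ members. For some game $G_0$, the $\binom ki$ members with $i$ staircases have value $G_0+i\delta$. Each $i$ accounts for a proportion of at most $1/\sqrt k$ of the class. By (P3), the classes with $k<\varepsilon n$ make up an exponentially small share.

### *4.2. Numbers and Infinitesimals*

All the simple value types counted in [12] are numbers plus infinitesimals. The capsules show that their combined share goes to zero.

**Theorem 2** (Scarcity Theorem for Domineering)**.**
*The share of single-component positions of size $n$ whose value is a number plus an infinitesimal is $O(n^{-1/2})$.*

*Proof.* In each class, $G_0+i\delta$ has this form for at most one $i$. □

### *4.3. Outcomes*

For outcomes we also need a bound on the worth of the first move. The Fragmentation Theorem supplies it.

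**Theorem 3** (Outcome Theorem for Domineering)**.**
*The share of single-component positions of size $n$ that are first-player wins is $O(m(n)/\sqrt n)$, hence at most $n^{-1/2+o(1)}$. The shares won by Vertical and by Horizontal regardless of who starts are both $1/2-O(m(n)/\sqrt n)$.*

*Proof.* Put $m=m(n)$. Let $G$ be a sum of fragments of size at most $m$, and suppose it is a first-player win. Vertical has a move from some fragment $F$ to $F^L$ with $G-F+F^L\ge0$. So $G\ge F-F^L\ge-m$. Likewise $G\le m$.

If $G_0+i\delta$ and $G_0+i'\delta$ both lie between $-m$ and $m$, then $|i-i'|\le2m$. So such positions form a proportion of at most $(2m+1)/\sqrt k$ of a class with $k$ capsules. Adding the exceptional shares from Theorem 1 and (P3) proves the first claim.

Second-player wins have value 0, so their share is $O(n^{-1/2})$ by Theorem 2. Transposition exchanges the two remaining outcome classes. □

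### *4.4. Positions with a Prescribed Value*

To obtain many positions with one value, we string together blocks whose fragments cancel.

A *block* is made from a polyomino of size $M$ by attaching four straight, outward-pointing tails of two squares each. They are attached

- to the left of the lowest square of the leftmost column,
- to the right of the highest square of the rightmost column,
- below the leftmost square of the bottom row, and
- above the rightmost square of the top row.

There are $A_M$ blocks, and the transpose of a block is a block.

A *connector of height $h\in\{3,4,5\}$* consists of the column $(0,0),\dots,(0,h-1)$ and the squares $(1,0)$ and $(-1,h-1)$. It joins a block whose right tail ends at $(-1,0)$ to a block whose left tail ends at $(1,h-1)$. By Lemma 1 both joining dominoes may be forbidden, so the values add. By Table 1, the connectors of heights 3, 4 and 5 have values 0, 0 and 1.

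**Theorem 4** (Abundance Theorem for Domineering)**.**
*Let $G$ be the value of a single-component position whose leftmost column has just one square, and let $K>0$. For all large $n$, at least*
$$\lambda^n\exp\!\left(-n/(\log n)^K\right)$$
*single-component positions of size $n$ have value $G$. In particular, their number has exponential growth rate $\lambda$.*

Examples of such values are $0$, $1$, $*$ and $\uparrow$. For $\uparrow$, take a column of four squares and attach one square to the left of the second and one to the right of the third.

*Proof.* Let $T$ be the given position. Attaching a left tail of two squares gives a position $T'$ of value $G-1$, by Lemma 1.

Put $M=\lceil(\log n)^{K+1}\rceil$ and $m=m(M+8)$, so that $m=o(\log n)$. Call a block *good* if it and its transpose have only fragments of size at most $m$. By Theorem 1 and (P2), the number $\beta$ of good blocks is at least $A_M/2$.

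Write $n=2k(M+13)+|T|+4+r$ with $0\le r<2(M+13)$. For large $n$ we have $r\le 2k-1$. Join $2k$ good blocks in a row, using height 4 for the first $r$ connectors and height 3 for the others. Append $T'$ by a connector of height 5. The result has size $n$, and its value is $G$ plus the sum of the blocks. The blocks can be read off from left to right, so different sequences give different polyominoes.

Let $N_s$ be the number of sequences of $k$ good blocks with sum $s$. Transposition gives $N_s=N_{-s}$. A sum is determined by how often each fragment shape occurs. By (P1), the number $\sigma$ of different sums therefore satisfies
$$\sigma\le(n+1)^{m\lambda^m}=\exp(n^{o(1)}).$$
By the Cauchy–Schwarz inequality and (P4), the number of sequences of $2k$ good blocks with sum 0 is
$$\sum_sN_sN_{-s}=\sum_sN_s^2\ \ge\ \frac{\beta^{2k}}{\sigma}\ \ge\ \lambda^n\exp\!\left(-O\!\left(\frac{n\log^2M}{M}\right)\right).$$
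Since $\log^2M/M=o((\log n)^{-K})$, the claim follows. □

## 5. Conclusions and Future Research

Our findings are of two kinds. Structurally, almost every large single-component position is the sum of very small fragments, which can be found by inspecting five-square runs. Statistically, almost every such position is won by the same player whoever starts. The share of numbers and infinitesimals tends to zero, but more slowly than any exponential.

These results are asymptotic. Our constants are enormous, and we make no claim about sizes within reach of present databases. We also do not expect the bounds to be sharp, and we end with two challenges.

**Challenge 1.** *Decide whether almost every single-component position of size $n$ has only fragments of size $O(\log n)$.*

**Challenge 2.** *Close the gap between Theorems 2 and 4. Is the share of positions with value 0 equal to $\exp(-n^{\theta+o(1)})$ for some $0<\theta<1$?*
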